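\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{rem}[Th]{Remark}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\medskip}

\begin{document}

\title{Normality preserving perturbations and the structure of\\ normal matrices with entries in a finite set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Sigma$ be a fixed finite set of complex numbers. We prove that the normal $n\times n$ matrices with entries in $\Sigma$ fall into $2^{O(n^2\log\log n/\log n)}$ classes, within each of which any two matrices differ by an orthogonal direct sum of unimodular multiples of Hermitian matrices. The subspaces and the multipliers depend only on the class, so that each class spans a real affine space of normal matrices. For $\Sigma=\{-1,0,1\}$, at least $2^{cn^2/\log n}$ such spaces are needed. As a consequence, for each $\eps\in(0,1]$, all but $|\Sigma|^{(3\eps+o(1))n^2}$ of these normal matrices have more than $\eps n$ eigenvalues on a curve of degree at most $3/\eps^2$ with real asymptotes. We also find the growth rate of the number of normal matrices for two families of complex sets $\Sigma$. The main tool is a partition theorem for sets of integer vectors, which we derive from the polynomial Freiman--Ruzsa theorem.
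\end{abstract}

{\bf Keywords:} normal matrix, normality preserving perturbation, essentially Hermitian matrix, Gram matrix, approximate duality, algebraic curve.

\section{Introduction}
Normality is a quadratic condition, and the real line through two normal matrices $A$ and $A+E$ usually leaves the set of normal matrices. Reis da Silva and Brandts \cite[Theorem 4.9]{RB} showed that it stays inside exactly when $E$ is normal too. They called such an $E$ a {\em normality preserving normal perturbation} of $A$. They described these perturbations when $E$ is {\em $\theta$-Hermitian}, that is, $E=\theta H$ with $H$ Hermitian and $|\theta|=1$, and gave a sufficient condition for sums of such matrices. Up to a scalar shift, the same matrices govern the addition of one row and column to a normal matrix, as studied by Ikramov and Elsner \cite{IE}. These constructions are linear, and one would like to know how much of the set of normal matrices they account for.

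In this paper we answer this question for matrices with entries in a fixed finite set $\Sigma\subset\CC$. If $\Sigma$ contains two real numbers, there are more than $2^{n^2/2}$ such normal matrices of order $n$. Theorem \ref{main} states that, for every $\Sigma$, they all arise from only
\[ 2^{O(n^2\log\log n/\log n)} \]
of them by normality preserving normal perturbations. The perturbations are orthogonal direct sums of $\theta$-Hermitian matrices, and each starting matrix needs only one choice of the subspaces and of the numbers $\theta$. The exponent cannot in general be lowered below the order $n^2/\log n$. We do not know whether the factor $\log\log n$ is needed.

A $\theta$-Hermitian perturbation moves eigenvalues along straight lines \cite{RB}. For direct sums, the lines are replaced by algebraic curves with real asymptotes. Theorem \ref{eig} shows that every family of $2^{\Omega(n^2)}$ normal matrices over $\Sigma$ consists almost entirely of matrices with a positive fraction of their eigenvalues on such a curve of bounded degree. The polynomial curves of degree at least two in Huhtanen's stratification \cite{Huh} are not of this kind. They include the parabolas used for augmentation in \cite{RB}.

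Normal matrices over a finite set have so far mainly been counted. Deneanu and Vu \cite{DV} conjectured that there are $2^{(1/2+o(1))n^2}$ of them for $\Sigma=\{-1,1\}$, and proved an upper bound with $0.698$ in place of $1/2$. Ferber, Jain and Zhao \cite{FJZ} lowered this constant. The conjecture was recently proved by Young \cite{Young}, who also treats $\Sigma=\{0,1\}$. Our theorem describes every normal matrix, also in families far too small to influence the total count, and it allows any finite $\Sigma\subset\CC$. The known exponent follows from it in a few lines. It also gives the exponent for sets $\Sigma$ where the answer is different: for instance, there is a set of four numbers over which the count is still $2^{(1/2+o(1))n^2}$.

Our method is related to {\em approximate duality}, the problem of passing from many orthogonal pairs of vectors to large sets that are exactly orthogonal. Over $\FF_2^d$, Ben-Sasson, Lovett and Ron-Zewi \cite{BLR} passed from a biased inner product to a constant one on subsets of density $2^{-O(d/\log d)}$. They assumed the polynomial Freiman--Ruzsa conjecture, which has since been proved by Gowers, Green, Manners and Tao \cite{GGMT}. Over $\ZZ$, Rao and Yehudayoff \cite{RY} showed that orthogonal pairs are rare if $\cA,\cB\subset\{-1,1\}^d$ and $|\cA||\cB|\geq 2^{1.01d}$. We need a statement over $\ZZ$ for sets of any size, with a power saving in the exponent. This is Theorem \ref{partition}. Its proof uses the flattening method of Bourgain and Gamburd \cite{BG} and a greedy partition of the kind used in \cite{GPW}. The first step in its application to matrices follows the encoding idea of Kleitman and Winston \cite{KW}.

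\subsection{Outline}
Section \ref{prel} introduces the perturbations and states the results that we quote. In Section \ref{forms} we prove the partition theorem for integer vectors. In Section \ref{pert} we apply it to matrices with a prescribed indefinite Gram matrix, and then to normal matrices. The eigenvalues are the subject of Section \ref{eigs}. Section \ref{ill} contains the lower bound and further examples.

\subsection{Notation}
The following conventions hold throughout.
\begin{itemize}
\item $\Sigma\subset\CC$ is a finite set with $q\geq2$ elements,
\item $\cN_n(\Sigma)$ is the set of normal matrices in $\Sigma^{n\times n}$,
\item $\log$ is the logarithm to base $2$, and $\beta(n)=n^2\log\log n/\log n$ for $n\geq4$,
\item $C_0,C_1,\dots$ and $\kappa$ are absolute constants, whereas constants in $O(\cdot)$ may depend on $\Sigma$,
\item $h(\nu)=-\log\sum_x\nu(x)^2$ for a finitely supported probability measure $\nu$,
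\item $\hat\nu(\chi)=\sum_x\nu(x)\chi(x)$ for a character $\chi$, and $\nu\bmod\cV$ is the image of $\nu$ in a quotient.
\end{itemize}
Eigenvalues are counted with their multiplicities.

\section{Preliminaries}\label{prel}
We first describe direct sums of $\theta$-Hermitian matrices by a linear equation. After that we collect the tools from combinatorics.

\subsection{$U$-Hermitian matrices}
For a unitary matrix $U$, call $E$ {\em $U$-Hermitian} if $E^*=EU$. These matrices form a real vector space. For $U=\ol\theta^2I$ they are the $\theta$-Hermitian matrices.

\begin{Le}\label{uherm} Let $\ol\theta_1^2,\dots,\ol\theta_k^2$ be the distinct eigenvalues of $U$. A $U$-Hermitian matrix $E$ commutes with $U$ and is normal. With respect to the eigenspaces of $U$,
\[ E=\theta_1H_1\oplus\dots\oplus\theta_kH_k,\qquad H_j=H_j^*. \]
If $\cK$ is a set of normal matrices with $U$-Hermitian differences, then the real affine hull of $\cK$ consists of normal matrices.
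\end{Le}
\begin{proof} The adjoint of $E^*=EU$ gives $E^*=UE$. Thus $E$ commutes with $U$, and on the $j$-th eigenspace $E^*=\ol\theta_j^2E$. This gives the decomposition, and hence normality. For $A\in\cK$ and $U$-Hermitian $E$ it follows that
\begin{equation}\label{linear} [A+E,(A+E)^*]=AE^*+EA^*-A^*E-E^*A. \end{equation}
The right-hand side is real linear in $E$ and vanishes on $\cK-A$.
\end{proof}

\subsection{Two counting principles}
On an affine subspace of dimension $k$, some $k$ coordinates determine the others. This gives the following observation of Odlyzko \cite{Odl}.

\begin{Le}\label{odl} An affine subspace of dimension $k$ contains at most $q^k$ vectors with all coordinates in a given set of size $q$. A random vector with independent coordinates, equal to $1$ with probability $p\leq\frac12$ and to $0$ otherwise, lies in a given subspace of codimension $k$ with probability at most $(1-p)^k$.
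\end{Le}

The second principle is Shearer's inequality \cite{CGFS}.

\begin{Le}\label{shearer} Let $\cK\subset\Sigma^N$, and let $F_1,\dots,F_m$ be sets of indices that cover each index at least twice. If $\cK$ has $n_j$ distinct restrictions to $F_j$, then $|\cK|^2\leq n_1\cdots n_m$.
\end{Le}

\subsection{Measures that are hardly flattened by convolution}
We quote two theorems. The first is the Balog--Szemer\'edi--Gowers theorem for measures, see \cite{BG} and \cite[Lemma 1.4.1]{Tao}; the set $S$ is a translate of the approximate group found there. The second is the polynomial Freiman--Ruzsa theorem \cite{GGMT}.

\begin{Th}\label{bsg} There is a constant $C_1\geq1$ such that the following holds. Let $\nu$ be a symmetric probability measure on a finite abelian group, and let $\Delta=h(\nu*\nu)-h(\nu)\geq0$. Then there is a set $S$ with
\[ \nu(S)\geq2^{-C_1(\Delta+1)}\quad\mbox{and}\quad\log|S+S+S|\leq h(\nu)+C_1(\Delta+1). \]
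\end{Th}

\begin{Th}\label{pfr} If $S\subset\FF_2^d$ is non-empty and $|S+S|\leq K|S|$, then $S$ is covered by at most $2K^{12}$ cosets of a subspace with at most $|S|$ elements.
\end{Th}

They are used only through the next lemma, in which $\kappa=1/(77C_1)$.

\begin{Le}\label{step} Let $\nu$ be a symmetric probability measure on $\cG$ and $\Delta=h(\nu*\nu)-h(\nu)$.
\begin{itemize}
\item[(a)] If $\cG=\FF_2^d$, there is a subspace $\cV$ with
\[ \max\{\dim\cV-h(\nu),0\}+h(\nu\bmod\cV)\leq(\Delta+1)/\kappa. \]
\item[(b)] If $\cG=(\ZZ/2^j\ZZ)^r$ with $j\geq1$, then
\[ h(\nu\bmod2)+h(\nu\bmod2^{j-1})-h(\nu)\leq(\Delta+1)/\kappa. \]
\end{itemize}
\end{Le}
\begin{proof} Take $S$ from Theorem \ref{bsg} and write $a=C_1(\Delta+1)\geq1$. For each homomorphism $\pi$, the Cauchy--Schwarz inequality gives $\nu(S)^2\leq|\pi S|\,2^{-h(\pi\nu)}$. Hence
\begin{equation}\label{cs} \log|\pi S|\geq h(\pi\nu)-2a. \end{equation}
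In particular $|S+S|\leq2^{3a}|S|$. In case (a), Theorem \ref{pfr} yields a subspace $\cV$ with $\dim\cV\leq h(\nu)+a$, one of whose cosets has measure at least $2^{-37a-1}$. Therefore $h(\nu\bmod\cV)\leq76a$, which proves (a).

In case (b), the set $\{2x:x\in S\}$ has $|S\bmod2^{j-1}|$ elements. The set $S+S+S$ contains a translate of it in every residue class modulo $2$ that meets $S$. Thus
\[ |S+S+S|\geq|S\bmod2|\cdot|S\bmod2^{j-1}|, \]
and by (\ref{cs}) the left-hand side in (b) is at most $5a$.
\end{proof}

\section{Concentrated linear forms}\label{forms}
In this section $b\geq1$ is an integer, $L=2^b$ and $\lambda=1/L$. A function on a finite set $P$ is {\em concentrated} if it takes some value on at least $2\lambda|P|$ points. The same word is used with respect to a probability measure. We will split an arbitrary finite subset of $\ZZ^d$ into few parts, on each of which few linear forms are concentrated.

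\subsection{Repeated convolution of a spread measure}
Call a finitely supported probability measure $\mu$ on $\ZZ^r$ {\em spread} if, for every $d$ and every surjective homomorphism $\pi:\ZZ^r\to\FF_2^d$, each fibre of $\pi$ has measure at most $2^{-\lambda d}$. Let $\nu_0$ be the convolution of $\mu$ with its reflection in the origin, and let $\nu_{t+1}=\nu_t*\nu_t$. The quantity
\[ D_j(t)=jr-h(\nu_t\bmod2^j) \]
measures how far $\nu_t$ is from being uniform modulo $2^j$. It lies in $[0,jr]$ and does not increase with $t$.

\begin{Le}\label{flat} There is an integer $C_2$ such that, if $\mu$ is spread and $t=C_2b$, then
\[ D_b(t)\leq\lambda r+t^2/\lambda. \]
\end{Le}
\begin{proof} We first work modulo $2$, and follow all quotients at the same time. Put $\lambda_0=\lambda$ and $\lambda_{t+1}=\lambda_t+\kappa\lambda_t(1-\lambda_t)$, so that $\lambda\leq\lambda_t<1$. We claim that for all $d$ and all surjective $\pi:\ZZ^r\to\FF_2^d$,
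\begin{equation}\label{ind} h(\pi\nu_t)\geq\lambda_t(d-t/\lambda). \end{equation}
For $t=0$ this holds because no point has $\pi\nu_0$-measure above $2^{-\lambda d}$. Assume it for $t$, and write $h=h(\pi\nu_t)$, $h+\Delta=h(\pi\nu_{t+1})$ and $d'=d-t/\lambda$. Take $\cV$ from Lemma \ref{step}(a) and apply (\ref{ind}) to the quotient $\FF_2^d/\cV$. This gives
\[ \lambda_t(d'-h)=\lambda_t(d'-\dim\cV)+\lambda_t(\dim\cV-h)\leq(\Delta+1)/\kappa. \]
Since $h\geq\lambda_td'$, we obtain
\[ h+\Delta\geq(1-\kappa\lambda_t)h+\kappa\lambda_td'-1\geq\lambda_{t+1}d'-1\geq\lambda_{t+1}(d'-1/\lambda), \]
and (\ref{ind}) follows. The ratio $\lambda_t/(1-\lambda_t)$ grows by a factor of at least $1+\kappa$ in each step. With $\rho=1-\kappa/2$ we thus have $1-\lambda_u\leq\rho^u/\lambda$, and for every $u$,
\[ D_1(u)\leq\delta:=(\rho^ur+u)/\lambda. \]

Next we pass to higher powers of $2$. For $j\geq1$ and $t\geq u$, Lemma \ref{step}(b) gives
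\[ D_j(t+1)\leq(1-\kappa)D_j(t)+\kappa D_{j-1}(t)+\delta+1. \]
Because $(1-\kappa)2^j+\kappa2^{j-1}=\rho2^j$, induction on $v$ shows that
\[ D_j(u+v)\leq2^j\rho^vr+v(\delta+1)\qquad\mbox{for all }j,v\geq0. \]
In particular,
\[ D_b(2u)\leq(u+1)\rho^ur/\lambda+u^2/\lambda+u. \]
Choose an integer $C$ with $(C+1)\rho^C\leq\frac14$ and take $u=Cb$. Then $(u+1)\rho^u\leq\lambda^2$, and the statement holds with $C_2=2C$.
\end{proof}

\begin{Co}\label{spec} There is a constant $C_3$ such that the following holds. If $\mu$ is spread and $\psi$ is a character of $\ZZ^r$, then at most $M=2^{\lambda r+\lambda^{-C_3}}$ characters $\chi$ satisfy both $\chi^L=\psi$ and $|\hat\mu(\chi)|\geq\lambda$.
\end{Co}
\begin{proof} Fix $\chi_0$ with $\chi_0^L=\psi$. The solutions of $\chi^L=\psi$ are the products $\chi_0\eta$, where $\eta$ is a character of $\cG=(\ZZ/L\ZZ)^r$. Let $g$ be the image on $\cG$ of the complex measure $\chi_0\mu$, and put $\tilde g(x)=\ol{g(-x)}$. The $2^t$-fold convolution of $g*\tilde g$ is bounded in modulus by $\nu_t\bmod L$. Hence Parseval's identity gives
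\[ \sum_\eta|\hat\mu(\chi_0\eta)|^{2^{t+2}}\leq2^{D_b(t)}. \]
With $t=C_2b$, the logarithm of the number in question is at most $\lambda r+t^2/\lambda+b2^{t+2}$.
\end{proof}

\subsection{Partitions of sets of integer vectors}
Corollary \ref{spec} controls one binary digit of a concentrated form. Applying it to each digit in turn gives the result of this section.

\begin{Th}\label{partition} There is a constant $C_0\geq1$ such that the following holds. Let $\cA\subset\ZZ^d$ be finite and non-empty, let $R\geq1$, and let $\ell$ be an integer with $2^\ell\geq4RL$. Then $\cA$ has a partition into at most
\[ 1+2^{\lambda\ell d}\ln|\cA| \]
parts $P$ with the following property. The homomorphisms $y:\ZZ^d\to\ZZ$ that are concentrated on $P$ and satisfy $|y|\leq R$ on $P$ have at most
\[ 2^{\ell(\lambda d+\lambda^{-C_0})} \]
distinct restrictions to $P-P$.
\end{Th}
\begin{proof} Let $\cG=(\ZZ/2^\ell\ZZ)^d$. We remove the parts one at a time. Choose a subgroup $\cV\subset\cG$ of least order such that some coset of $\cV$ contains, modulo $2^\ell$, a fraction of at least $|\cG/\cV|^{-\lambda}$ of the remaining points. Such subgroups exist, since $\cG$ is one. The remaining points in this coset form the next part $P$. Each step removes a fraction of at least $2^{-\lambda\ell d}$, which bounds the number of parts.

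Fix a part $P$, its subgroup $\cV$, and a point $x_0\in P$. Let $\mu$ be the distribution on $\cV$ of $x-x_0$, where $x$ is uniform in $P$. By minimality, each coset of a subgroup $\cV'\subset\cV$ has measure at most $|\cV/\cV'|^{-\lambda}$. As $\cV$ is a product of $r\leq d$ non-trivial cyclic $2$-groups, it is the quotient of $\ZZ^r$ by a subgroup of $2\ZZ^r$. Any finitely supported lift of $\mu$ to $\ZZ^r$ is therefore spread, and Corollary \ref{spec} applies to the characters of $\cV$.

Let $\phi$ be a character of $\cV$ that is concentrated for $\mu$, say at the value $\zeta$. Fej\'er's kernel $F(w)=\sum_{|l|<L}(1-|l|/L)w^l$ is non-negative on the unit circle, and $F(1)=L$. Thus
\[ 2\leq\sum_x\mu(x)F(\ol\zeta\phi(x))\leq1+(L-1)\max_{1\leq l<L}|\hat\mu(\phi^l)|, \]
so that
\begin{equation}\label{fejer} |\hat\mu(\phi^l)|\geq\lambda\quad\mbox{for some $l$ with }1\leq l<L. \end{equation}

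Now let $\cB=\{\phi^{L/2}:\phi\mbox{ concentrated}\}$. The square of a concentrated character is concentrated, so squaring maps $\cB$ into itself. We claim that its fibres have at most $LM$ elements. Indeed, let $\phi^L=\psi$ and choose $l$ as in (\ref{fejer}). For given $\psi$ and $l$, Corollary \ref{spec} leaves at most $M$ possibilities for $\phi^l$, because $(\phi^l)^L=\psi^l$. Moreover, $l$ and $\phi^l$ determine $\phi^{L/2}$. This is because raising to an odd power is a bijection of a finite abelian $2$-group, and the largest power of $2$ in $l$ divides $L/2$. The claim follows. Since $\ell$ squarings send every character to $1$, we find $|\cB|\leq(LM)^\ell$.

Finally, each $y$ as in the statement defines a concentrated character $\phi_y=\exp(2\pi iy/2^\ell)$ of $\cV$. If $\phi_y^{L/2}=\phi_{y'}^{L/2}$, then on $P-P$ the values of $y-y'$ are multiples of $2^{\ell+1}/L\geq8R$. Their modulus is at most $4R$, so they vanish. The number of restrictions is thus at most $(LM)^\ell$.
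\end{proof}

From now on we write $\gamma=1/(2C_0+2)$. The following consequence is not needed later, but shows the connection with approximate duality.

\begin{Co} Let $d$ be sufficiently large, and let $\cA,\cB\subset\{-d,\dots,d\}^d$ be non-empty. Suppose that a fraction of at least $d^{-\gamma}$ of the pairs in $\cA\times\cB$ is orthogonal. Then there are $\cA'\subset\cA$ and $\cB'\subset\cB$ with $\cA'\perp\cB'$ and $|\cA'||\cB'|\geq2^{-d^{1-\gamma}}|\cA||\cB|$.
\end{Co}
\begin{proof} Take $\lambda$ within a factor two of $d^{-2\gamma}$, $R=d^3$ and $\ell=O(\log d)$. Both bounds in Theorem \ref{partition} are then at most $2^\Lambda$ with $\Lambda=O(d^{1-2\gamma}\log d)$. Discard the orthogonal pairs $(x,y)$ for which $y$ is orthogonal to fewer than $2\lambda|P|$ points of the part $P$ that contains $x$. A fraction of at least $d^{-\gamma}-2\lambda\geq\lambda$ of all pairs remains. Group these by $P$ and by the zero set of $y$ in $P$. Each restriction to $P-P$ allows at most $1/\lambda$ such zero sets, so there are at most $2^{2\Lambda}/\lambda$ groups. Every group is a product $\cA'\times\cB'$, and we take the largest.
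\end{proof}

\section{Normality preserving perturbations over a finite set}\label{pert}
We now turn to the central problem of the paper.

\bigskip\noindent
{\bf Covering by normality preserving perturbations. }{\em How many real affine spaces of normal matrices are needed to cover $\cN_n(\Sigma)$, and which perturbations do they involve?}

\bigskip
The matrix $A$ is normal exactly when the rows of $[A\;\;A^*]$ have Gram matrix zero for the indefinite form $I\oplus-I$. We therefore start with Gram matrices.

\subsection{Matrices with a prescribed Gram matrix}
For a Hermitian matrix $J$ and row vectors $x,y$, write $\langle x,y\rangle=xJy^*$. A subspace $W$ is {\em isotropic} if $\langle x,y\rangle=0$ for all $x,y\in W$.

\begin{Th}\label{gram} Let $J\in\Sigma^{n\times n}$ be Hermitian and let $G\in\CC^{n\times n}$. The solutions $Z\in\Sigma^{n\times n}$ of
\[ ZJZ^*=G \]
can be partitioned into $2^{O(\beta(n))}$ classes, with a constant that depends only on $\Sigma$, such that the following holds. For each class there is an isotropic subspace that contains all rows of $Z-Z'$ for all $Z,Z'$ in the class.
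\end{Th}
\begin{proof} We may assume that $n$ is large. We attach to each solution $Z$, with rows $z_1,\dots,z_n$, a record of $O(\beta(n))$ bits. The classes will be the sets of solutions with the same record. Choose $\lambda=2^{-b}$ within a factor two of $n^{-2\gamma}$, and put
\[ \Lambda=n^{1-\gamma},\qquad s=\lceil\log^3n\rceil. \]

{\em Step 0: the partitions.} Consider vectors $y$ that are sums of at most $n$ elements of $\Sigma^n$. Say that $y$ is concentrated on $P\subset\Sigma^n$ if $\langle\cdot,y\rangle$ is, and let $V_P$ be the complex span of $P-P$. We claim that each non-empty $\cA\subset\Sigma^n$ has a partition into at most $2^\Lambda$ parts $P$ such that
\begin{equation}\label{list} \mbox{the $y$ concentrated on $P$ give at most $2^\Lambda$ distinct forms $\langle\cdot,y\rangle$ on $V_P$.} \end{equation}

To see this, represent $x\in\Sigma^n$ by the vector in $\{0,1\}^{qn}$ that indicates which element stands in which position. The products $a_1a_2\ol a_3$ with $a_1,a_2,a_3\in\Sigma$ generate an additive group $\Gamma\cong\ZZ^D$. The function $\langle\cdot,y\rangle$ is a linear form in the indicator vector with coefficients in $\Gamma$, and its values have coordinates of size $O(n^3)$. Read these coordinates as digits in a sufficiently large base of size $O(n^3)$. This defines a homomorphism $\tau:\Gamma\to\ZZ$ that annihilates no non-zero signed sum of four such values. The integer forms $\tau\langle\cdot,y\rangle$ are bounded by $R=n^{O(1)}$, and they are concentrated on $P$ whenever $y$ is. If two of them agree on $P-P$, then the original forms agree on $V_P$. The claim now follows from Theorem \ref{partition} with $d=qn$ and $\ell=O(\log n)$. We fix such a partition for every $\cA$, independently of $Z$.

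\medskip
{\em Step 1: a part for each row.} Let $\xi\in\{0,1\}^n$ be a random row vector with independent coordinates of mean $s/n$, and let $|\xi|$ be its number of ones. For each $i$ we maintain a set $\cA_i$ containing $z_i$, initially $\Sigma^n$. Let $P_i$ be the part of $\cA_i$ that contains $z_i$. Call row $i$ {\em settled} if $\xi Z$ is concentrated on $P_i$ with probability at least $\frac12$.

In round $t$, draw an independent copy $\xi_t$ of $\xi$ and put $y_t=\xi_tZ$. For each unsettled row $i$ such that $y_t$ is not concentrated on $P_i$, we {\em cut} $\cA_i$ as follows. We keep only those $x\in\cA_i$ that lie in a part on which $y_t$ is not concentrated, and that satisfy
\[ \langle x,y_t\rangle=(G\xi_t^*)_i. \]
The row $z_i$ is kept, and $|\cA_i|$ is multiplied by less than $2\lambda$. Each row is therefore cut at most
\[ T_0=\lceil n\log q/(b-1)\rceil \]
times, and $T_0$ is of order $n/\log n$. A settled row remains settled.

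Run $T=4T_0$ rounds. In each round, an unsettled row is cut with conditional probability above $\frac12$. The probability that a given row is unsettled at the end is thus at most that of seeing no more than $T/4$ heads in $T$ fair tosses. This is at most $e^{-T/8}<1/(2n)$. Also, $\sum_t|\xi_t|\leq2sT$ with probability at least $\frac12$. We fix an outcome for which this inequality holds and all rows are settled.

We record the vectors $\xi_t$ and the rows that were cut in each round, which takes $2nT$ bits. We also record the vectors $y_t$. An entry of $y_t$ is a sum of $|\xi_t|$ elements of $\Sigma$, so the number of possibilities is at most
\[ \prod_t(|\xi_t|+1)^{qn}\leq(2s+1)^{qnT}=2^{O(\beta(n))}. \]
Together with $J$ and $G$, these data determine the final sets $\cA_i$. With $O(n\Lambda)$ further bits we record the final parts $P_1,\dots,P_n$.

\medskip
{\em Step 2: a common subspace.} Start with $V=\{0\}$. As long as some $P_i$ meets more than $2^{n/\log n}$ cosets of $V$, select the first such part and replace $V$ by $V+V_{P_i}$. The sumset of the parts selected so far lies in a single coset of $V$. Each selection therefore multiplies its size by more than $2^{n/\log n}$. After $m$ selections its size is at most $(m+1)^{qn}$, so that
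\[ m/\log n\leq q\log(m+1). \]
Hence the process stops after at most $\log^2n$ selections. The final $V$ is determined by $P_1,\dots,P_n$. With $O(n^2/\log n)$ bits we record the coset of $V$ that contains $z_i$, for every $i$.

\medskip
{\em Step 3: the rows as forms on $V$.} Let $P$ be one of the selected parts. Consider the vectors $\xi$ for which $|\xi|\leq4s$ and $\xi Z$ is concentrated on $P$. Since all rows are settled, these vectors have total probability at least $\frac14$. By Lemma \ref{odl}, the codimension $k$ of their real span satisfies $(1-s/n)^k\geq\frac14$, and so $k\leq2n/s$. Choose a basis of $\RR^n$ that consists of $n-k$ of these vectors and $k$ unit vectors.

We record this basis. For each of the $n-k$ vectors $\xi$ we record the form $\langle\cdot,\xi Z\rangle$ on $V_P$, using (\ref{list}). For each of the $k$ unit vectors we record the corresponding row of $Z$ in full. By real linearity, these data determine $\langle\cdot,z_i\rangle$ on $V_P$ for every $i$. They take $O(ns\log n+n\Lambda+n^2/s)$ bits. For all selected parts together this is $O(n^2/\log n)$, and the forms $\langle\cdot,z_i\rangle$ are then known on $V$.

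\medskip
Solutions $Z$ and $Z'$ with the same record have the same $V$. By Step 2 the rows of $Z-Z'$ lie in $V$. By Step 3 they lie in
\[ W=\{w\in V:\langle v,w\rangle=0\mbox{ for all }v\in V\}, \]
and this subspace is isotropic.
\end{proof}

\subsection{The partition of the normal matrices}
We can now solve the covering problem, up to the factor $\log\log n$ in the exponent. The lower bound is Proposition \ref{lower}.

\begin{Th}\label{main} For each finite $\Sigma\subset\CC$ there is a constant $C$ such that, for all $n\geq4$, the set $\cN_n(\Sigma)$ can be partitioned into at most
\[ 2^{Cn^2\log\log n/\log n} \]
classes with the following property. For each class there is a unitary matrix $U$ such that any two members differ by a $U$-Hermitian matrix. In particular, they differ by a normality preserving normal perturbation $\theta_1H_1\oplus\dots\oplus\theta_kH_k$, and the real affine hull of the class consists of normal matrices.
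\end{Th}
\begin{proof} Apply Theorem \ref{gram} in order $2n$ over the set $\Sigma\cup\ol\Sigma\cup\{-1,0,1\}$, with
\[ Z=\left[\begin{array}{cc}A&A^*\\0&0\end{array}\right],\qquad J=\left[\begin{array}{cr}I&0\\0&-I\end{array}\right],\qquad G=0. \]
If $(x,y)$ lies in an isotropic subspace $W$, then $\|x\|=\|y\|$. Thus $W$ is the graph of an isometry defined on a subspace of $\CC^n$. Extend this isometry to a unitary map $x\mapsto xU$. For a difference $E$ within the class, the rows of $[E\;\;E^*]$ lie in $W$, and hence $E^*=EU$. Lemma \ref{uherm} gives the remaining statements.
\end{proof}

\subsection{The number of normal matrices}
Theorem \ref{main} reduces the counting of normal matrices to linear algebra within one class. For $\Sigma=\{-1,1\}$ and $\Sigma=\{0,1\}$, the leading term in part (a) below is due to Young \cite{Young}. Part (b) shows that in general the growth rate depends on the arithmetic of $\Sigma$.

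\begin{Th}\label{count} (a) For every $\Sigma$ we have $|\cN_n(\Sigma)|\leq q^{n^2/2+O(\beta(n))}$. Equality holds in this estimate if $\Sigma$ is symmetric about a line through the origin.

(b) Suppose that $0\in\Sigma$, that the non-zero elements of $\Sigma$ are linearly independent over $\QQ$, and that $\QQ(\Sigma)\cap\QQ(\ol\Sigma)=\QQ$. Then $|\cN_n(\Sigma)|=2^{n^2/2+O(\beta(n))}$, whatever the value of $q\geq2$.
\end{Th}
\begin{proof} Let $\cK$ be a class, with unitary matrix $U$. Call the union of the $i$-th row and the $i$-th column a {\em cross}. The $n$ crosses and the diagonal cover each position twice.

(a) Since $A^*-AU$ is constant on $\cK$, the $i$-th row of $A\in\cK$ determines its $i$-th column. Each cross thus takes at most $q^n$ values, and Lemma \ref{shearer} gives $|\cK|^2\leq q^{n^2+n}$. If $\Sigma$ is invariant under $z\mapsto\theta^2\ol z$, choose the entries above the diagonal freely, set $a_{ji}=\theta^2\ol a_{ij}$, and take a constant diagonal. This gives $q^{n(n-1)/2}$ matrices of the form $\theta H+\alpha I$.

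(b) Let $z_1,\dots,z_{q-1}$ be the non-zero elements. Write the $i$-th rows of $A$ and $A^*$ as $\sum z_ar_a$ and $\sum\ol z_ac_a$, with $r_a,c_a\in\{0,1\}^n$. For $A\in\cK$, the tuple $(r_a,c_a)_a$ lies in a fixed coset of the space $V$ of rational tuples that satisfy
\[ \sum\ol z_ac_a=\Bigl(\sum z_ar_a\Bigr)U. \]
Take a basis of $V$ over $\QQ$, with $k$ elements. The corresponding vectors $\sum z_ar_a$ are the rows of a $k\times n$ matrix $R$ over $\QQ(\Sigma)$, and $RU$ has entries in $\QQ(\ol\Sigma)$. These two matrices have the same left kernel. The reduced echelon basis of this kernel has its entries in both fields, and is therefore rational. By the linear independence of the $z_a$, a rational vector in the kernel gives a relation between the basis vectors of $V$. So the kernel is zero, and $k\leq n$.

By Lemma \ref{odl}, each cross takes at most $2^n$ values, and thus $|\cK|^2\leq2^{n^2}q^n$. The matrices $z_1H$, with $H$ a symmetric $0/1$ matrix, give the lower bound.
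\end{proof}

\section{The eigenvalues of the perturbed matrices}\label{eigs}
We next relate the size of a class to the eigenvalues of its members. Identify $x+iy\in\CC$ with $(x,y)\in\RR^2$. A {\em curve of degree $k$} is the zero set of a real polynomial $p(x,y)$ of degree $k\geq1$, which may be reducible. It {\em has real asymptotes} if the zeros of $p$ in $\CC^2$ stay within bounded distance of finitely many lines with real equations. Lines and hyperbolas have this property, and it is preserved by finite unions. Ellipses and rotated graphs of polynomials of degree at least two do not have it.

\subsection{The polynomial of a class}
Let $\cK$ be a class from Theorem \ref{main}, with unitary matrix $U$. Since $E^*=UE$ for all differences $E$, the matrix $A^*-UA$ is the same for all $A\in\cK$. Define
\[ M(x,y)=(x+iy)U-(x-iy)I+A^*-UA,\qquad f(x,y)=\det M(x,y). \]
This is a version of the discriminant polynomial in Liv\v sic's theory of commuting operators \cite{LKMV}. Write $m(\alpha)$ for the order of vanishing of $f$ at the point $\alpha\in\CC=\RR^2$.

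\begin{Le}\label{pencil} The polynomial $f$ has degree $n$, and each of its non-constant real factors defines a curve with real asymptotes. If $A\in\cK$ has eigenvalues $\alpha_1,\dots,\alpha_n$, then
\[ |\cK|\leq q^{m(\alpha_1)+\dots+m(\alpha_n)}. \]
\end{Le}
\begin{proof} For $(x,y)\in\CC^2$, the matrix $(x+iy)U-(x-iy)I$ is normal. Its eigenvalues are
\[ 2i\ol\theta\,(y\,{\rm Re}\,\theta-x\,{\rm Im}\,\theta), \]
where $\ol\theta^2$ runs through the eigenvalues of $U$. Their product is the part of $f$ of degree $n$. If $f(x,y)=0$, one of them has modulus at most $\|A^*-UA\|$. This proves the first statement.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$, and let $E\in\cK-A$. Substitute $E^*=EU$ in (\ref{linear}) and multiply on the left by $v_j^*$. We obtain
\[ v_j^*E\,(\alpha_jU-\ol\alpha_jI+A^*-UA)=0. \]
So $v_j^*E$ lies in the left kernel of $M(\alpha_j)$. This kernel has dimension at most $m(\alpha_j)$, because a determinant vanishes at least to the order of the corank. Thus $\cK$ lies in a complex affine space of dimension at most $\sum_jm(\alpha_j)$, and Lemma \ref{odl} applies.
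\end{proof}

\subsection{Eigenvalues on curves of bounded degree}
A large class forces many eigenvalues to be zeros of $f$ of very high order. Such zeros lie on a curve whose degree does not depend on $n$.

\begin{Th}\label{eig} Let $0<\eps\leq1$. For each class with more than $q^{3\eps n^2}$ members there is a curve of degree at most $3/\eps^2$, with real asymptotes, that contains more than $\eps n$ eigenvalues of every member. Consequently, with $C$ as in Theorem \ref{main}, all but at most
\[ q^{3\eps n^2}\,2^{C\beta(n)} \]
matrices in $\cN_n(\Sigma)$ have more than $\eps n$ eigenvalues on such a curve.
\end{Th}
\begin{proof} Call $\alpha\in\CC$ {\em heavy} if $m(\alpha)\geq2\eps n$. Since $m(\alpha)\leq n$, Lemma \ref{pencil} shows that each member of the class has more than $\eps n$ heavy eigenvalues. It remains to put all heavy points on one curve.

Write $f=\prod f_a^{e_a}$, up to a constant, with pairwise non-proportional factors $f_a$ of degrees $d_a$ that are irreducible over $\CC$. Call $f_a$ {\em frequent} if $e_a\geq\eps n$. The frequent factors have total degree at most $1/\eps$. Those that are proportional to real polynomials define curves with real asymptotes. The real zeros of any other frequent factor are also zeros of its complex conjugate. By B\'ezout's theorem there are at most $1/\eps^2$ of these points in total.

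Let $S$ be a finite set of heavy points that lie on no frequent factor, and let $m_a(\alpha)$ be the order of $f_a$ at $\alpha$. B\'ezout's theorem, applied to two factors and to a factor and one of its derivatives, gives
\[ \sum_{\alpha\in S}m_a(\alpha)m_{a'}(\alpha)\leq d_ad_{a'}\quad(a\neq a'),\qquad\sum_{\alpha\in S}m_a(\alpha)(m_a(\alpha)-1)\leq d_a^2. \]
On $S$ we have $m(\alpha)=\sum e_am_a(\alpha)$, where only factors with $e_a<\eps n$ contribute. Hence
\[ 2\eps^2n^2|S|\leq\sum_{\alpha\in S}m(\alpha)(m(\alpha)-\eps n)\leq\sum_{\alpha\in S}\Bigl(m(\alpha)^2-\sum_ae_a^2m_a(\alpha)\Bigr)\leq\Bigl(\sum_ae_ad_a\Bigr)^2=n^2. \]
Altogether, at most $3/(2\eps^2)$ heavy points lie off the real frequent factors. Adding one line through each of them gives a curve of degree at most $1/\eps+3/(2\eps^2)\leq3/\eps^2$.
\end{proof}

\begin{Co} Fix $k\geq2$ and a function $g(n)=o(n)$. Consider the matrices in $\cN_n(\Sigma)$ whose eigenvalues have multiplicity at most $g(n)$ and all lie on an ellipse, or on a rotated graph of a real polynomial of degree between $2$ and $k$. The curve may depend on the matrix. There are at most $2^{o(n^2)}$ such matrices.
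\end{Co}
\begin{proof} Each of these curves is irreducible and does not have real asymptotes. It therefore meets a curve from Theorem \ref{eig} in at most $3k/\eps^2$ points. For fixed $\eps$ and large $n$, these points carry fewer than $\eps n$ eigenvalues. All matrices considered are thus among the exceptions in Theorem \ref{eig}, and $\eps$ is arbitrary.
\end{proof}

\section{Illustrations}\label{ill}
The examples in this section show how far the theorems above could be strengthened.

\subsection{Illustrations belonging to Section \ref{pert}}

\subsubsection{Many normal matrices without normal differences}
For real matrices $X,Y$ of equal size, consider
\begin{equation}\label{block} A=\left[\begin{array}{ccc}0&X^*&-Y^*\\X&0&0\\Y&0&0\end{array}\right],\qquad[A,A^*]=2\left[\begin{array}{ccc}0&0&0\\0&0&XY^*\\0&YX^*&0\end{array}\right]. \end{equation}
Let $d=\lfloor n/4\rfloor$ and $m=\lfloor d/(2\log(d+1))\rfloor$. The $2^{md}$ matrices $P\in\{0,1\}^{m\times d}$ have at most $(d+1)^{m^2}\leq2^{md/2}$ distinct Gram matrices $PP^*$. Hence at least $2^{md/2}$ of them share their Gram matrix with one fixed $P_0$. For each of these put
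\[ X=[P\;\;P_0],\qquad Y=[P\;\;{-P_0}], \]
and pad $A$ with zeros to order $n$. Then $XY^*=0$, so $A$ is normal. The difference of two such matrices is again of the form (\ref{block}), with $X=Y=[P-P'\;\;0]$, and is not normal for $P\neq P'$. By \cite[Theorem 4.9]{RB}, no two of them lie in a common affine space of normal matrices. We have proved the following.

\begin{Pro}\label{lower} There is a $c>0$ such that, for large $n$, every covering of $\cN_n(\{-1,0,1\})$ by real affine spaces of normal matrices has at least $2^{cn^2/\log n}$ members.
\end{Pro}

\subsubsection{Two sets with four elements}
By Theorem \ref{count}(a), there are $4^{(1/2+o(1))n^2}$ normal matrices over $\{1,i,-1,-i\}$. Now let $z$ be a non-real cube root of $2$, and take $\Sigma=\{0,1,z,z^2\}$. The cubic fields $\QQ(z)$ and $\QQ(\ol z)$ are distinct, so they meet in $\QQ$. By Theorem \ref{count}(b), this set admits only $2^{(1/2+o(1))n^2}$ normal matrices, the same rate as its subset $\{0,1\}$.

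\subsection{Illustrations belonging to Section \ref{eigs}}
We show that the curves in Theorem \ref{eig} cannot be replaced by lines, or by curves of any one degree that serves all $\Sigma$ and $\eps$. We use a commuting family of Gaudin type, see \cite{OWY}. Fix $k\geq2$, distinct real numbers $a_1,\dots,a_k$, and non-zero $w_1,\dots,w_k\in\CC$ no two of which have a real quotient. Define $k\times k$ matrices by
\[ E={\rm diag}(w_1,\dots,w_k),\qquad(Nv)_j=\sum_{l\neq j}\frac{w_j-w_l}{a_j-a_l}(v_j-v_l). \]
For the vector $v(\zeta)$ with entries $1/(a_j-\zeta)$, direct substitution gives
\[ (N+t(\zeta)E)\,v(\zeta)=\alpha(\zeta)v(\zeta),\qquad t(\zeta)=\sum_l\frac1{a_l-\zeta},\qquad\alpha(\zeta)=\sum_l\frac{w_l}{a_l-\zeta}. \]
For real $t\neq0$, the equation $t(\zeta)=t$ has $k$ distinct real roots. Their vectors are orthogonal, because $v(\zeta)^*v(\zeta')=(t(\zeta)-t(\zeta'))/(\zeta-\zeta')$. Thus $N+tE$ is normal for all real $t$, including $t=0$ by continuity. It follows that
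\[ A=N\otimes I+E\otimes H \]
is normal for every symmetric $0/1$ matrix $H$ of order $m$. It has order $n=km$, and its entries lie in a finite set $\Sigma$ that does not depend on $m$.

The curve parametrized by $\alpha$ is irreducible and has $k$ distinct asymptotic directions, so its degree is at least $k$. For $k=2$ it is a hyperbola. A non-zero polynomial of degree below $k$ therefore vanishes at $\alpha(\zeta)$ for at most $k(k-1)$ real values of $\zeta$. If $H$ has simple spectrum, then $A$ has at most $k^2$ eigenvalues on any curve of degree below $k$, where we allow $k$ for a zero eigenvalue of $H$. Tao and Vu \cite{TV} proved that a fraction $1-o(1)$ of the matrices $H$ has simple spectrum. For large $m$ this gives at least $2^{n^2/(2k^2)}$ normal matrices over $\Sigma$, each with at most $k^2$ eigenvalues on any curve of degree below $k$.

\end{document}
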